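# A short proof of twice-universality for the TU-DUDE

Claude

*Autonomous unpublished manuscript*

**Keywords:** Universal denoising, loss estimation, cross-validation

***Abstract*—The TU-DUDE of Ordentlich, Viswanathan and Weinberger chooses the window size $k\le k_n$ of a deinterleaved DUDE by minimizing an unbiased loss estimate. Their theorem bounds its twice-universality penalty by $O(k_n(k_n/n)^{1/4})$ for binary data and Hamming loss. We give a short, self-contained proof that needs no analysis of the DUDE's decision boundaries. An exchange argument bounds the estimation error on one side, and unbiasedness then controls the other. The same proof covers every finite alphabet, invertible channel and loss function, and gives the penalty $O(k_n(k_n/n)^{1/3})$.**

## I. Introduction

A denoiser sees the output $z^n$ of a known discrete memoryless channel and tries to recover the input $x^n$. The DUDE of [1], run with a parameter $k$, does nearly as well as the best sliding window denoiser of order $k$. Choosing $k$ is difficult because the loss depends on the unseen input. An unbiased estimator of the loss was introduced in [2] for this purpose.

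Ordentlich, Viswanathan and Weinberger [3] applied this estimator to a deinterleaved DUDE, the D-DUDE. They showed that the resulting denoiser, the TU-DUDE, competes with all orders $k\le k_n$ at once, at an extra cost of $O(k_n(k_n/n)^{1/4})$ in the binary Hamming case [3, Theorem 8]. This is the theorem we reprove.

The difficult step is to show that, on a context occurring $N$ times, the unnormalized estimation error has variance $O(N^{3/2})$. The error can be of order $N$ when the symbol counts lie next to a decision boundary. The route indicated in [3], without details, is to evaluate the estimator on such counts and estimate their probability. The proof there also imports a regret bound for the D-DUDE from the analysis in [1].

We avoid the boundary analysis by using a single property of the DUDE, noted by Moon and Weissman [5]: in each context it minimizes a sum of estimated losses. In Section III we deduce that the estimator of [2] is never below that minimum. The true loss can therefore exceed its estimate by only $O(\sqrt N)$ on average. Since the error has mean zero, its mean absolute value is $O(\sqrt N)$, and since it is always $O(N)$, its variance is $O(N^{3/2})$. The regret bound comes from the same comparison. Section IV sums over contexts and proves the theorem.

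The one-sided argument is adapted from the theory of cross-validation. Kearns and Ron [6] bounded the error of the leave-one-out estimate by comparing it with the training error, and Cornec [7] combined such a comparison with centering for general losses. The conditioning on interleaved subsequences and the final selection step are taken from [3]. The authors of [3] developed their results further in [4], whose full text we have not been able to consult. We therefore claim no priority for the general alphabet or the exponent $1/3$. Our contribution is the proof.

## II. Notation and preliminaries

Let $\mathcal A$ be an alphabet of size $M\ge2$, let $\mathbf\Pi$ be an invertible channel matrix on $\mathcal A$, and let $\Lambda(x,a)\ge0$ be the loss for reconstructing $x$ as $a$. The columns of these two matrices are $\pi_z$ and $\lambda_a$. The clean sequence $x^n$ is arbitrary and fixed. The noisy symbols $Z_i$ are independent, with $\Pr(Z_i=z)=\mathbf\Pi(x_i,z)$. Writing $\|\cdot\|_\infty$ for the largest absolute entry, put
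$$B=\|\Lambda\|_\infty\big(1+M\|\mathbf\Pi^{-1}\|_\infty\big).$$

Given a denoiser, let $\hat x_i(z)$ be its output at position $i$ when $Z_i$ is replaced by $z$. Its loss, and the estimate of [2], are
$$L=\frac1n\sum_{i=1}^n\Lambda(x_i,\hat x_i(Z_i)),\qquad \hat L=\frac1n\sum_{i=1}^n\sum_{z\in\mathcal A}w(Z_i,z,\hat x_i(z)),$$
where
$$w(y,z,a)=\sum_{x\in\mathcal A}\mathbf\Pi^{-T}(x,y)\,\Lambda(x,a)\,\mathbf\Pi(x,z).$$
To compare them, define
$$d_i(z,a)=\mathbf 1\{Z_i=z\}\Lambda(x_i,a)-w(Z_i,z,a),\qquad \xi_i=\sum_z d_i(z,\hat x_i(z)).$$
We have $E\,\mathbf\Pi^{-T}(x,Z_i)=\mathbf 1\{x=x_i\}$, and the rows of $\mathbf\Pi$ sum to one. Hence
$$E\,d_i(z,a)=0,\qquad \sum_z\max_a|d_i(z,a)|\le B. \tag{1}$$
Since $\hat x_i(z)$ does not depend on $Z_i$, it follows that
$$n(L-\hat L)=\sum_{i=1}^n\xi_i,\qquad |\xi_i|\le B,\qquad E(\xi_i\mid Z_j,\ j\ne i)=0. \tag{2}$$

We next recall the D-DUDE with parameter $k$, where $0\le k<n/2$. For $r=0,\dots,k$, let
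$$I_r=\{i:\ k<i\le n-k,\ \ i\equiv r \pmod{k+1}\}.$$
Partition each $I_r$ into *cells*, two positions being in the same cell when they have the same context $(Z_{i-k}^{i-1},Z_{i+1}^{i+k})$. There are at most $(k+1)M^{2k}$ cells in all. The context of a position in $I_r$ involves no position of $I_r$, so *the cells of $I_r$ are determined by the symbols outside $I_r$.*

Let $\mathbf m_S$ be the vector of symbol counts of $(Z_j)_{j\in S}$ for a cell $S$, and put
$$F_S(z,a)=\lambda_a^T\big((\mathbf\Pi^{-T}\mathbf m_S)\odot\pi_z\big)=\sum_{j\in S}w(Z_j,z,a), \tag{3}$$
where $\odot$ is the componentwise product. At $i\in S$, the D-DUDE outputs a symbol $a$ minimizing $F_S(Z_i,a)$. Ties are broken by any fixed rule depending only on $\mathbf m_S$ and $Z_i$. At the $2k$ end positions the output may be any function of $Z^n$. We write $L_k$ and $\hat L_k$ for the loss and estimated loss of this denoiser. From now on, $\hat x_i$ and $\xi_i$ refer to it.

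The benchmark is the loss of the best sliding window denoiser of order $k$, chosen with knowledge of both sequences:
$$D_k=\min_{f:\mathcal A^{2k+1}\to\mathcal A}\ \frac1n\sum_{i=k+1}^{n-k}\Lambda\big(x_i,f(Z_{i-k}^{i+k})\big).$$
Charging for the end positions, or normalizing by $n-2k$, can only increase $D_k$. Our bounds thus hold under those conventions too.

## III. Loss estimation within a cell

The first lemma holds for every realization of the noise.

*Lemma 1:* For every cell $S$ and every $z\in\mathcal A$,
$$\sum_{i\in S}w(Z_i,z,\hat x_i(z))\ \ge\ \min_aF_S(z,a).$$

*Proof:* Put $a_i=\hat x_i(z)$ and $G(a)=F_S(z,a)+w(z,z,a)$. Replacing $Z_i$ by $z$, for $i\in S$, leaves $S$ a cell. So by (3), $a_i$ minimizes $G(a)-w(Z_i,z,a)$. In particular,
$$G(a_i)-w(Z_i,z,a_i)\le G(a_j)-w(Z_i,z,a_j)\qquad\text{for all } i,j\in S.$$
Sum over all ordered pairs $(i,j)$. The terms in $G$ cancel, leaving
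$$|S|\sum_{i\in S}w(Z_i,z,a_i)\ \ge\ \sum_{j\in S}F_S(z,a_j)\ \ge\ |S|\min_aF_S(z,a).\qquad∎$$

The true loss on $S$ from reconstructing every $z$ as $a$ is
$$T_S(z,a)=\sum_{i\in S}\mathbf 1\{Z_i=z\}\Lambda(x_i,a).$$
Let $\ell_S$ be the total loss of the D-DUDE on $S$. Let $\ell_S^*=\sum_z\min_aT_S(z,a)$ be the least total loss on $S$ of any symbol-by-symbol map. The estimation error on $S$ is
$$W_S=\sum_{i\in S}\xi_i=\ell_S-\sum_z\sum_{i\in S}w(Z_i,z,\hat x_i(z)).$$
Write $E_r$ for expectation conditioned on $(Z_j)_{j\notin I_r}$. This conditioning fixes the cells of $I_r$ and leaves the joint distribution of $(Z_i)_{i\in I_r}$ unchanged.

*Lemma 2:* For every cell $S\subseteq I_r$,
$$E_r(\ell_S-\ell_S^*)\le2M^2B\,|S|^{1/2}, \tag{4}$$
$$E_rW_S=0,\qquad E_r|W_S|\le2M^2B\,|S|^{1/2},\qquad E_rW_S^2\le2M^2B^2\,|S|^{3/2}. \tag{5}$$

*Proof:* Let $R=\sum_{z,a}|T_S(z,a)-F_S(z,a)|$. By (1), each difference $T_S(z,a)-F_S(z,a)=\sum_{i\in S}d_i(z,a)$ is a sum of independent, centered terms bounded by $B$. Its second moment is at most $B^2|S|$, so
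$$E_rR\le M^2B\,|S|^{1/2}.$$
On $S$, the D-DUDE reconstructs each symbol $z$ as one minimizer $b_z$ of $F_S(z,\cdot)$. Therefore
$$\ell_S=\sum_zT_S(z,b_z)\ \le\ \sum_z\min_aF_S(z,a)+R\ \le\ \ell_S^*+2R, \tag{6}$$
which gives (4).

The first inequality in (6) and Lemma 1 give $W_S\le R$. By (2), $E_rW_S=0$, and so
$$E_r|W_S|=2E_r\max(W_S,0)\le2E_rR.$$
Finally, (2) gives $W_S^2\le B|S|\cdot|W_S|$, and the last bound in (5) follows. ∎

## IV. Twice-universality of the TU-DUDE

We first add up the contributions of the cells.

*Lemma 3:* For all $x^n$ and $0\le k<n/2$,
$$E(L_k-D_k)\le3M^2B\sqrt{\frac{(k+1)M^{2k}}n}, \tag{7}$$
$$E|L_k-\hat L_k|\le4M^2B\Big(\frac{k+1}n\Big)^{1/3}. \tag{8}$$

*Proof:* A sliding window denoiser of order $k$ acts symbol by symbol on each cell, so $nD_k\ge\sum_S\ell_S^*$. By (4) and the Cauchy–Schwarz inequality,
$$nE(L_k-D_k)\le2kB+2M^2B\,E\sum_S|S|^{1/2}\le2kB+2M^2B\sqrt{(k+1)M^{2k}n}.$$
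Since $k\le\sqrt{kn}$, this proves (7).

For (8), fix $r$ with $m=|I_r|>0$, and condition on the symbols outside $I_r$. For each cell $S\subseteq I_r$, the error $W_S$ is then a function of $(Z_i)_{i\in S}$ alone. These errors are therefore independent, and they are centered by (5).

Call a cell *large* if $|S|>m^{2/3}$, and *small* otherwise. A large cell has $|S|^{1/2}\le m^{-1/3}|S|$, and a small cell has $|S|^{3/2}\le m^{1/3}|S|$. As the sizes sum to $m$, (5) gives
$$
\begin{aligned}
E_r\Big|\sum_{S\subseteq I_r}W_S\Big|&\le\sum_{S\text{ large}}E_r|W_S|+\Big(\sum_{S\text{ small}}E_rW_S^2\Big)^{1/2}\\
&\le2M^2B\,m^{2/3}+\sqrt2\,MB\,m^{2/3}\ \le\ 3M^2B\,m^{2/3}.
\end{aligned}
$$
Now take expectations and sum over $r$. By concavity, $\sum_r|I_r|^{2/3}\le(k+1)^{1/3}n^{2/3}$. The end positions contribute at most $2kB\le M^2B(k+1)^{1/3}n^{2/3}$ to $|\sum_i\xi_i|$. Dividing by $n$ proves (8). ∎

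Let $k_n$ be a sequence with $1\le k_n<n/2$. The sequences considered in [3] satisfy this for all large $n$. The TU-DUDE runs the D-DUDE with a parameter
$$\hat k\in\arg\min_{0\le k\le k_n}\hat L_k,$$
so its loss is $L_{\hat k}$. In the terminology of [3], it is *twice-universal with penalty* $\epsilon(k,n)$ if
$$E(L_{\hat k}-D_k)\le C'\sqrt{\frac{M^{2k}k}n}+\epsilon(k,n) \tag{9}$$
for all large $n$, all $x^n$ and all $k\le k_n$, with one constant $C'$.

*Theorem 4:* For every finite alphabet, invertible channel and loss function, (9) holds for all $x^n$ and $0\le k\le k_n$, with $C'=5M^2B$ and
$$\epsilon(k,n)=14M^2B\,k_n\Big(\frac{k_n}n\Big)^{1/3}\ \le\ 14M^2B\,k_n\Big(\frac{k_n}n\Big)^{1/4}.$$
In particular, Theorem 8 of [3] holds.

*Proof:* If $\hat k\ne k$, then $\hat L_{\hat k}\le\hat L_k$ gives
$$L_{\hat k}-L_k\le(L_{\hat k}-\hat L_{\hat k})+(\hat L_k-L_k)\le\sum_{j=0}^{k_n}|L_j-\hat L_j|.$$
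The resulting bound is trivial if $\hat k=k$. By Lemma 3,
$$E(L_{\hat k}-D_k)\le3M^2B\sqrt{\frac{(k+1)M^{2k}}n}+4M^2B\,\frac{(k_n+1)^{4/3}}{n^{1/3}}.$$
Since $k_n+1\le2k_n$, the second term is at most $11M^2B\,k_n(k_n/n)^{1/3}$. For $k\ge1$, the first term is at most $5M^2B\sqrt{M^{2k}k/n}$. For $k=0$, it equals $3M^2Bn^{-1/2}$, which is at most $3M^2B\,k_n(k_n/n)^{1/3}$. ∎

**The exponent in the penalty.** The split into large and small cells serves only to reach the exponent $1/3$. Using second moments for all cells gives the bound $\sqrt2\,MB\,m^{3/4}$ in the proof of (8), which already yields the exponent $1/4$.

A heuristic in [3, Section VI] suggests that refinements of this step should stop at $n^{-3/10}$. The discrepancy comes from the simplification of Lyapunov's condition there. For $q$ cells of size $n/q$, the moments stated in [3] make the Lyapunov ratio of order $(n/q^3)^{\delta/4}$. The threshold is then $q=n^{1/3}$ rather than $n^{1/5}$, and the heuristic predicts $n^{-1/3}$, in agreement with (8).

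**What happens to the pathological sequences?** Section III of [3] exhibits clean sequences for which $|L_0-\hat L_0|$ exceeds a positive constant with probability at least of order $n^{-1/2}$. They need no separate treatment here. By Lemma 1, crossing a decision boundary can only raise the estimate for a cell above $\sum_z\min_aF_S(z,a)$, and unbiasedness limits how much it can do so on average.
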